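# How Much Curvature Can Private Evolution Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

McMillan, Talwar and Zhou proved guarantees for Private Evolution (PE) that do not depend on the ambient dimension, and conjectured that they extend to low-dimensional manifolds of low curvature. We determine how low the curvature must be, for closed manifolds of dimension $k\ge2$ in the unit ball. For Wasserstein learning the threshold is exactly $\sqrt{3/2}$, for every $k$. Below it, PE has error $\tilde O((\varepsilon n)^{-1/k})$ with no doubling or reachability assumption. Above it, every dataset of unit vectors in dimension at least $2k+2$ lies on such a manifold, and no private algorithm has a dimension-free rate. Cluster discovery can fail earlier. It extends for every $k$ when the curvature is below $\sqrt{4/3}$, and fails on surfaces for every larger bound.

## 1 Introduction

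Private Evolution [LGK+24] builds differentially private (DP) synthetic data by requesting variations from a generative model and letting the private records vote on them. In $\mathbb R^d$, its worst-case Wasserstein guarantee decays like $(\varepsilon n)^{-1/d}$ [GFR25].

McMillan, Talwar and Zhou [MTZ26] removed the dependence on $d$ under two assumptions. The generator's support must have low *doubling dimension*, and the data must be *reachable*, meaning that variations tend to move toward it. They also introduced GAPE, a variant that recovers well-separated clusters. Their Example 3.3 shows PE stalling on a sharply winding path, and their Section 3.1 conjectures that their results extend to low-dimensional manifolds of low curvature.

The conjecture is informal. We read it as asking for bounds that depend on the manifold only through its dimension $k$ and its curvature $\kappa$. To fix the scale, we place the manifold in the unit ball. A closed manifold then has $\kappa\ge1$, with equality for a unit sphere. There turns out to be very little room above this minimum.

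**Theorem 1.1 (Informal; see Theorems 3.5–3.7).** *Let $k\ge2$. If $\kappa<\sqrt{3/2}$, PE has expected $W_1$-error $\tilde O((\varepsilon n)^{-1/k})$, uniformly over all manifolds and ambient dimensions. If $\kappa>\sqrt{3/2}$ and $d\ge 2k+2$, some manifold forces error $\Omega((\varepsilon n)^{-1/(d-1)})$ on every private algorithm, whatever its generator. For surfaces below the threshold, the optimal error is*
$$\tilde\Theta\Big(\min\Big\{1,\ \big((3-2\kappa^2)\,\varepsilon n\big)^{-1/2}\Big\}\Big).$$

So curvature 23% above the minimum restores the full curse of dimensionality. The error is already constant when $d=O(k+\log n)$.

Cluster discovery begins from a warm start, so one might expect it to tolerate more curvature. On surfaces it tolerates less.

**Theorem 1.2 (Informal; see Theorem 4.2).** *If $\kappa<\sqrt{4/3}$, GAPE recovers clusters of diameter $r$ to within $O(kr)$, from a warm start whose radius depends only on $\kappa$ and the cluster separation. If $\kappa>\sqrt{4/3}$, there are surfaces on which it stalls at distance $2\sqrt r$, for arbitrarily small $r$.*

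Both constants are known from Gromov's problem of immersing a manifold in a ball with little curvature [Gro22, Pet24a, Pet24b, CL26], where they mark changes in the possible topology. We use ideas from that work, as detailed in Appendix B. Our contributions are these:

- We construct low-curvature manifolds through arbitrary unit-norm datasets, and surfaces that trap GAPE.
- We prove the conjectured extensions up to the curvatures at which these examples appear.
- We prove the sharp bound $\pi/\sqrt{3-2\kappa^2}$ on the intrinsic diameter, for $4/3\le\kappa^2<3/2$. Both positive results rest on it.

## 2 Preliminaries

Appendices A, B and C cover privacy background, earlier work and notation.

### 2.1 Private Evolution on a Manifold

**Definition 2.1.** $\mathcal M(k,\kappa)$ is the class of smooth, compact, connected $k$-dimensional submanifolds without boundary that lie in the closed unit ball of some $\mathbb R^d$ and whose unit-speed geodesics satisfy $\|\gamma''\|\le\kappa$.

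Throughout, $k\ge2$ and $\kappa\ge1$. Boundaries and curves give easy counterexamples: a flat strip can be cut into a winding shape, and a slowly turning great circle can visit the whole sphere. Our counterexamples all lie on the unit sphere, so they apply to normalized embeddings.

Write $d_M$ for geodesic distance. Along a geodesic, the angle between $\gamma'(t)$ and $\gamma'(t')$ is at most $\kappa|t-t'|$. Integrating $\langle\gamma'(t),\gamma'(\ell/2)\rangle$ gives the classical bow inequality
$$\|\gamma(\ell)-\gamma(0)\|\ge\tfrac2\kappa\sin\tfrac{\kappa\ell}2\qquad(0\le\ell\le2\pi/\kappa).\tag{1}$$

In [MTZ26], a variation of $y$ has mean $y$. This is impossible for a nonconstant variation at an extreme point of $M$, so we center variations in the tangent space.

**Definition 2.2.** The *Gaussian API* on $M$, given $y$ and a scale $s^2$, returns $\exp_y(\xi)$, where $\xi\sim\mathcal N(0,(s^2/k)I)$ in $T_yM$.

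We analyze the following algorithm, which is Algorithm 2.3 of [MTZ26].

> **Algorithm 1 (PE).** Set $\sigma=2\sqrt{T\log(1.25/\delta)}/(\varepsilon n)$ and $m=\lceil1/\sigma\rceil$. Start from a multiset $S^{(0)}$ of $m$ points of $M$. For $t=1,\dots,T$:
> 1. Let $V$ contain each point of $S^{(t-1)}$ and one variation of it at each scale $s^2=1,\frac12,\dots,2^{-\ell^\star}$.
> 2. Let $H(v)$ be the fraction of records whose nearest candidate is $v$.
> 3. Add $\mathcal N(0,\sigma^2)$ noise to each entry, obtaining $\tilde H$.
> 4. Let $\bar H$ be a probability measure on $V$ closest to $\tilde H$ in bounded-Lipschitz norm.
> 5. Let $S^{(t)}$ consist of $m$ independent draws from $\bar H$.

Here $\ell^\star\ge\log_2\sigma^{-2/k}$ is of logarithmic size. In bounds stated in terms of $\sigma$, $\tilde O$ hides a factor $O(b\log(2bm))$, where $b=\ell^\star+2$.

## 3 Wasserstein Learning with Low Curvature

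We first identify what can replace each assumption of [MTZ26].

**Replacing low doubling dimension.** It suffices that some measure gives every small ball enough mass.

**Definition 3.1.** A probability measure on $M$ is *$A$-spread* if it gives mass at least $(t/A)^k$ to the closed Euclidean ball $B(x,t)$, for all $x\in M$ and $0<t\le1$.

**Theorem 3.2.** *Let $4/3\le\kappa^2<3/2$ and $L=\pi/\sqrt{3-2\kappa^2}$. Every $M\in\mathcal M(k,\kappa)$ has intrinsic diameter at most $L$, and its uniform distribution is $3L$-spread. Surfaces attain the diameter bound for a sequence of $\kappa$ tending to $\sqrt{3/2}$.*

Smaller curvatures are covered by taking $\kappa^2=4/3$.

**Replacing reachability.** The Gaussian API needs no further assumption. For other generators, we use the consequence of reachability on which the analysis in [MTZ26, Appendix E] rests.

**Definition 3.3.** An API supported on $M$ is *$\lambda$-contracting* if, in every iteration and for every record $x$,
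$$\mathbb E[\rho(x,V)\mid S]\le\max\{\sigma^{1/k},\,(1-1/\lambda)\rho(x,S)\}.$$

Here $S$ is the current synthetic dataset and $\rho$ is Euclidean distance. The next example is the source of our lower bound.

**Example 3.4 (A tube).** For $u\in S^{k-1}\subset\mathbb R^k$ and $t\in\mathbb R$, let
$$F(u,t)=\Big(\sqrt{\tfrac23}\,e^{it}u,\ \sqrt{\tfrac13}\,e^{2it}\Big)\in\mathbb C^k\times\mathbb C.$$
This wraps an infinite cylinder into the unit sphere of $\mathbb R^{2k+2}$, and every geodesic has curvature exactly $\sqrt{3/2}$. Rotating the image slowly as $t$ grows steers the cylinder anywhere, at almost no cost in curvature.

### 3.1 Main Theorems

Let $\mathrm{err}=\mathbb E\,W_1(\mu_D,\mu_{S^{(T)}})$, where $\mu_X$ is the empirical distribution of $X$.

**Theorem 3.5 (Below the threshold).** *Let $\kappa,L,M$ be as in Theorem 3.2. Let $D\in M^n$, $\varepsilon,\delta\in(0,1)$ and $\sigma\le1$. Algorithm 1 is $(\varepsilon,\delta)$-DP and satisfies the following.*

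*(a) With the Gaussian API, any initialization and any $T\ge1$, $\mathrm{err}=\tilde O(e^{O(L^2)}\sigma^{1/k})$.*

*(b) With any $\lambda$-contracting API, $\mathrm{err}\le2e^{-T/\lambda}+\tilde O(L\lambda\sigma^{1/k})$.*

*(c) With $T=1$ and $S^{(0)}$ drawn independently and uniformly from $M$, $\mathrm{err}=\tilde O(L\sigma^{1/k})$.*

With $T=\lceil\lambda\log n\rceil$, part (b) is the bound of [MTZ26, Theorem 3.4] multiplied by $L$, with $k$ now the manifold dimension.

For the lower bounds, assume $1/n\le\varepsilon<1$ and $0<\delta\le1/(50n)$. Let $\mathcal R(M)$ be the smallest worst-case expected $W_1$-error on $M^n$ of an $(\varepsilon,\delta)$-DP algorithm. The algorithm may know $M$, use any generator fixed in advance, and output any probability measure on $\mathbb R^d$.

**Theorem 3.6 (Above the threshold).** *Let $\kappa>\sqrt{3/2}$ and $d\ge2k+2$.*

*(a) Every finite subset of $S^{d-1}$ lies on some $M\in\mathcal M(k,\kappa)$ contained in $S^{d-1}$.*

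*(b) Some such $M$ has $\mathcal R(M)\ge\frac14(50\varepsilon n)^{-1/(d-1)}$.*

*(c) For every $Q$, some such $M$ contains points $x,y$ with the following property. Suppose a procedure makes $Q$ calls to the Gaussian API at scales $s\le1$, each at $y$ or at an earlier output. With probability at least $0.9$, it generates no point within $1/3$ of $x$.*

Keeping one of the original assumptions does not move the threshold. To see this, take $d=2k+2$.

- The manifold in (c) has doubling dimension $O(k)$, yet PE has constant error on copies of $x$.
- The manifold in (b) carries a $(2\cdot9^d)$-contracting API, yet the exponent $1/k$ is unattainable. At scale $s^2$, this API returns a uniform point of an $(s/2)$-net of $M\cap B(y,2s)$ of size at most $9^d$. One of the scales has $\|x-y\|/2\le s\le\|x-y\|$, and it halves the distance with probability at least $9^{-d}$.

For surfaces we can also describe the approach to the threshold.

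**Theorem 3.7.** *For $4/3\le\kappa^2<3/2$, up to factors polylogarithmic in $n$ and $1/\delta$,*
$$\sup_{M\in\mathcal M(2,\kappa)}\mathcal R(M)\asymp\min\Big\{1,\ \big((3-2\kappa^2)\varepsilon n\big)^{-1/2}\Big\}.$$

### 3.2 Proof Outline

A closed manifold must bend inward to stay in the ball. When $\kappa^2<3/2$, this leaves too little curvature for a long neck. We make this precise by enlarging the metric conformally until every sectional curvature is at least $3-2\kappa^2$. Comparison geometry then gives Theorem 3.2 (Appendix D).

Once the diameter is bounded, the $m$ variations at the largest scale come within $O(m^{-1/k})$ of each record in expectation, wherever their parents lie. Chaining controls the noise and the resampling (Appendix E). Thus Theorem 3.5(a) holds at *any* curvature if a diameter bound $L\ge1$ is added as a hypothesis. The constant becomes $e^{O(\kappa L+L^2)}$.

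For the lower bound, we steer the tube through a packing of the sphere and choose the records at random from that packing (Appendix F).

## 4 Cluster Discovery with Low Curvature

GAPE retains only candidates that receive votes. It can therefore be trapped when two sheets of a manifold pass close to each other.

**Example 4.1 (Two sheets).** The Veronese map $Y_2(u)=\sqrt{3/2}\,(uu^\top-I/3)$ sends $S^2$ into the unit sphere of the traceless symmetric matrices, and identifies $u$ with $-u$. Separate the two sheets by setting
$$G_\eta(u)=\big(\sqrt{1-\eta^2}\,Y_2(u),\ \eta u\big)\in\mathbb R^8.$$
The image is intrinsically a round sphere, and its curvature tends to $\sqrt{4/3}$ as $\eta\to0$. The point $G_\eta(-u)$ is only $2\eta$ from $G_\eta(u)$, but every short step increases that distance.

**Setting.** As in [MTZ26], $D$ consists of clusters of diameter at most $r$ at mutual distance at least $R$. A *warm start* has an initial point within $R/8$ of each cluster.

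**GAPE.** With parameters $\lambda,c,m,\beta$, Algorithm 4.1 of [MTZ26] runs for $T=\lceil(50\lambda/c)\log(R/r)\rceil$ iterations. Its candidates are the current points and $\lceil4\log(3Tn/\beta)\rceil$ variations of each at every scale $s^2=2^{-\ell}$, where
$$\lceil-\log_2R^2\rceil\le\ell\le\lceil\log_2(200\lambda/(cr^2))\rceil.$$
Let $m_V$ be the resulting bound on the number of candidates. GAPE adds Gaussian noise of standard deviation $\sigma_0=2\sqrt{T\log(1.25/\delta)}/\varepsilon$ to the vote counts. By local search, it then selects at most $m$ candidates whose noisy counts exceed $\tau=\sigma_0\sqrt{2\log(6Tm_V/\beta)}$. If there are none, or the noisy total is negative, it selects an arbitrary candidate.

Call an instance *admissible* if it has a warm start, $R\ge400\lambda r/c$, and every cluster has more than $8n/m+3m_V\tau$ records. These are the hypotheses of [MTZ26, Theorem 4.2] other than reachability.

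**Theorem 4.2.** *Run GAPE with the Gaussian API.*

*(a) Let $\kappa<\sqrt{4/3}$ and $R\le R_0:=\frac2\kappa\sin\frac{\sqrt3\pi\kappa}2$. Take $\lambda=64k$ and $c=1$. On every admissible instance on every $M\in\mathcal M(k,\kappa)$, with probability at least $1-\beta$,*
$$\max_{x\in D}\rho(x,S^{(T)})\le100\lambda r.$$

*(b) Let $k=2$ and $\kappa>\sqrt{4/3}$, or let $k\ge3$ and $\kappa>\sqrt{3/2}$. Fix any $\lambda,c,R,\varepsilon,\delta,\beta$ and $m\ge16$. For all sufficiently small $r$, there is an admissible instance on some $M\in\mathcal M(k,\kappa)$ on which, with probability at least $1-\beta$,*
$$\max_{x\in D}\rho(x,S^{(T)})=2\sqrt r.$$

So $\sqrt{4/3}$ is the exact threshold for surfaces, and for any statement covering all $k\ge2$. For a fixed $k\ge3$, we only locate GAPE's threshold in $[\sqrt{4/3},\sqrt{3/2}]$.

**Analysis.** By (1), a geodesic needs length $2\pi/\kappa$ to return to its starting point. By Theorem 3.2, shortest paths have length at most $\sqrt3\pi$ when $\kappa\le\sqrt{4/3}$. These lengths agree exactly at $\kappa=\sqrt{4/3}$. Below that value, points that are close in space are close along $M$, and tangent steps make progress. Appendix G gives the details.

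## A Differential Privacy Preliminaries

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for every event $E$ and all $D,D'$ differing in one record. By iteration, if they differ in $g$ records,
$$\Pr[\mathcal A(D)\in E]\le e^{g\varepsilon}\big(\Pr[\mathcal A(D')\in E]+g\delta\big).\tag{2}$$
For $\varepsilon,\delta\in(0,1)$, Algorithm 1 and GAPE are $(\varepsilon,\delta)$-DP with any fixed API [MTZ26, Appendix A].

## B Related Works

**Private synthetic data.** Wasserstein guarantees on metric spaces appear in [BSV24]. Data on affine subspaces is treated in [HSVZ23], which asks about manifolds. The mechanisms of [He26, ZAYA26] attain intrinsic-dimension exponents under covering or packing bounds, with constants depending on $d$. Work on manifold learning commonly bounds the reach together with the volume or density [FMN16, AK20]. We determine when curvature alone supplies the needed global control.

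**Manifolds of small curvature.** Gromov [Gro22] constructed tori of curvature $\sqrt{3k/(k+2)}$ in high-dimensional unit balls, and Petrunin [Pet24a] proved them optimal. Lemma D.1 is a variant of Petrunin's position estimate, and the averaged Gauss equation in Lemma D.2 also follows him. In [Pet24b] he showed that curvature below $\sqrt{4/3}$ forces a topological sphere, with Veronese surfaces at the endpoint.

Chodosh and Li [CL26] identified $\sqrt{3/2}$ as the optimal curvature for $S^{k-1}\times S^1$. We claim neither the tube of Example 3.4 nor the idea of a conformal change to positive curvature as new. The geometric additions here are the sharp diameter bound, the resulting separation of sheets, and the interpolation theorem. We include proofs of the borrowed lemmas.

## C Notation

- $\rho(x,S)$ is the Euclidean distance from $x$ to $S$.
- $\|\nu\|_{\mathrm{BL}}$ is the supremum of $|\int f\,d\nu|$ over 1-Lipschitz $f$ with $|f|\le1$. It induces $W_1$ on probability measures in the unit ball.
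- $\mathrm{II}$ is the second fundamental form. The curvature bound says that $\|\mathrm{II}(v,v)\|\le\kappa$ for unit tangent vectors $v$.
- $x^\top$ and $x^\perp$ are the tangential and normal parts of the position vector $x\in M$.

## D Proof of Theorem 3.2

We use two standard comparison theorems [Lee18]. A closed connected $k$-manifold with sectional curvatures at least $K_0>0$ has diameter at most $L=\pi/\sqrt{K_0}$ (Bonnet–Myers). Each of its balls of radius $t\le L$ contains at least a $(t/L)^k$ fraction of its volume (Bishop–Gromov).

### D.1 Position of the Tangent Space

**Lemma D.1.** *Let $M\in\mathcal M(k,\kappa)$ with $\kappa\le2$, let $x\in M$, and put $z=1-\|x\|^2$. Then*
$$\|x^\top\|^2\le(\kappa-1)z-\kappa^2z^2/4.$$

*Proof.* Let $\gamma$ be the unit-speed geodesic from $x$ in the direction $x^\top$, or in any direction if $x^\top=0$. Put $q=\langle\gamma,\gamma'\rangle$, $P=\gamma-q\gamma'$ and $p=\|P\|$. Then $q(0)=\|x^\top\|$ and $p(0)=\|x^\perp\|$. Since $\gamma''\perp\gamma'$,
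$$q'=1+\langle P,\gamma''\rangle\ge1-\kappa p,\qquad\langle P,P'\rangle=-q\langle P,\gamma''\rangle.$$
So the Lipschitz function $p$ satisfies $|p'|\le\kappa|q|$ almost everywhere. Hence $\Phi=\|\gamma\|^2-2p/\kappa$ is nondecreasing while $q\ge0$.

Let $t_*=\sup\{t:q\ge0\text{ on }[0,t]\}$. If $t_*$ is finite, then $q(t_*)=0$ and $q'(t_*)\le0$. This gives $1/\kappa\le p(t_*)\le1$, so
$$\Phi(0)\le p(t_*)^2-2p(t_*)/\kappa\le1-2/\kappa.$$
If $t_*=\infty$, then $q\ge0$ is integrable, because $2q=(\|\gamma\|^2)'$. Also $q'$ and $q''$ are bounded by compactness. Thus $q,q'\to0$, and the same bound follows in the limit.

The bound on $\Phi(0)$ says that $\|x^\perp\|\ge1-\kappa z/2\ge0$. Substitute this into $\|x^\top\|^2=1-z-\|x^\perp\|^2$. ∎

### D.2 Enlarging the Metric

**Lemma D.2.** *Let $4/3\le\kappa^2<3/2$ and $K_0=3-2\kappa^2$, and let $g$ be the induced metric of $M\in\mathcal M(k,\kappa)$. The metric $\tilde g=e^{3z}g$ satisfies $g\le\tilde g\le e^{1.8}g$ and has sectional curvatures at least $K_0$.*

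*Proof.* Lemma D.1 forces $0\le z\le4(\kappa-1)/\kappa^2\le0.6$, which gives the first claim.

Fix orthonormal tangent vectors $e_1,e_2$ at $x$, and set
$$U=\tfrac12(\mathrm{II}_{11}+\mathrm{II}_{22}),\qquad B_1=\tfrac12(\mathrm{II}_{11}-\mathrm{II}_{22}),\qquad B_2=\mathrm{II}_{12}.$$
For $v=e_1\cos\theta+e_2\sin\theta$ we have $\mathrm{II}(v,v)=U+B_1\cos2\theta+B_2\sin2\theta$. Averaging its squared norm over $\theta$ gives
$$\|U\|^2+\tfrac12(\|B_1\|^2+\|B_2\|^2)\le\kappa^2.$$
By the Gauss equation, this plane has sectional curvature $K=\|U\|^2-\|B_1\|^2-\|B_2\|^2$. Therefore, for any value of $\kappa$,
$$3\|U\|^2-2\kappa^2\le K\le\kappa^2.\tag{3}$$

For $\tilde g=e^{2w}g$, the conformal change formula reads
$$e^{2w}\tilde K=K-\sum_{i=1}^2\nabla^2w(e_i,e_i)+\sum_{i=1}^2(e_iw)^2-\|\nabla w\|^2.$$
Here $w=3z/2$, so $\nabla w=-3x^\top$ and $\nabla^2w(e_i,e_i)=-3-3\langle x,\mathrm{II}_{ii}\rangle$. We apply (3), complete the square in $U$, and use Lemma D.1:
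$$\begin{aligned}e^{3z}\tilde K&\ge3\|U\|^2+6\langle x^\perp,U\rangle+6-2\kappa^2-9\|x^\top\|^2\\&\ge6-2\kappa^2-3\|x^\perp\|^2-9\|x^\top\|^2\\&=K_0+3z-6\|x^\top\|^2\\&\ge K_0+(9-6\kappa)z+\tfrac32\kappa^2z^2\\&\ge K_0+1.65z+2z^2.\end{aligned}$$
The function $(e^{3z}-1-3z)/(3z^2)$ is increasing and is below $3.01$ at $z=0.6$. Since $K_0\le1/3$,
$$K_0(e^{3z}-1)\le z+3.01z^2\le1.65z+2z^2.$$
Thus $e^{3z}\tilde K\ge e^{3z}K_0$. ∎

### D.3 Extremal Surfaces

Spherical harmonics of degree $j$ give classical maps $Y_j:S^2\to S^{2j}$ with $\langle Y_j(u),Y_j(v)\rangle=P_j(\langle u,v\rangle)$, where $P_j$ is the Legendre polynomial (see [Cal67]). Let $h_j^2=j(j+1)/2$.

**Lemma D.3.** *Along a unit-speed great circle, $Y_j$ has squared speed $h_j^2$ and squared acceleration $\frac32h_j^4-\frac12h_j^2$. It therefore immerses a round sphere of radius $h_j$, with curvature $\kappa_j$ satisfying $3-2\kappa_j^2=h_j^{-2}$. For odd $j$ it is an embedding.*

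*Proof.* Let $\phi(\theta)=P_j(\cos\theta)$. The two quantities are $-\phi''(0)=P_j'(1)$ and $\phi''''(0)=P_j'(1)+3P_j''(1)$. Now use $P_j'(1)=h_j^2$ and $P_j''(1)=h_j^2(h_j^2-1)/2$. For odd $j$ we have $P_j<1$ on $[-1,1)$, so $Y_j$ is injective. ∎

### D.4 Putting it Together

By Lemma D.2 and Bonnet–Myers, $\tilde g$ has diameter at most $L$. So does the smaller metric $g$.

The Euclidean ball $B(x,t)$ contains the $\tilde g$-ball of radius $t$, and the two volume forms differ by a factor in $[1,e^{0.9k}]$. By Bishop–Gromov, its uniform mass is at least $e^{-0.9k}(t/L)^k\ge(t/3L)^k$.

Finally, for odd $j\ge3$, the surface $Y_j(S^2)$ has diameter $\pi h_j=\pi/\sqrt{3-2\kappa_j^2}$. ∎

## E Proof of Theorem 3.5

### E.1 Coverage by Variations

**Lemma E.1.** *Let $M\in\mathcal M(k,\kappa)$ have intrinsic diameter at most $L$, with $\kappa$ arbitrary. At any $y$, the Gaussian API at scale $1$ is $A$-spread for*
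$$A=2\exp\big(2\kappa(L+1)+(L+1)^2/2\big).$$

*Proof.* By (3), sectional curvatures have absolute value at most $2\kappa^2$. A Jacobi field along $s\mapsto\exp_y(sv)$ therefore satisfies $\|J''\|\le2\kappa^2\|v\|^2\|J\|$. If $J(0)=0$, this gives $\|J(1)\|\le e^{2\kappa\|v\|}\|J'(0)\|$. So $\exp_y$ is $\Lambda$-Lipschitz on the ball of radius $L+1$, where $\Lambda=e^{2\kappa(L+1)}$.

Write $x=\exp_yv$ with $\|v\|\le L$. For $t\le1$, the variation lands in $B(x,t)$ whenever $\|\xi-v\|\le t/\Lambda$. This set contains a cube of side $2t/(\Lambda\sqrt k)$. On it, the density of $\xi$ is at least $(k/2\pi)^{k/2}e^{-k(L+1)^2/2}$. Multiplying volume by density proves the lemma. ∎

If $V$ contains $m$ independent points with $A$-spread laws, then every $x\in M$ satisfies
$$\mathbb E\rho(x,V)\le2\int_0^1e^{-m(t/A)^k}dt\le2Am^{-1/k}.\tag{4}$$

### E.2 Noise and Resampling Error

The next lemma is the standard multiscale argument of [Dud69].

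**Lemma E.2.** *Suppose $M$ carries an $A$-spread measure. Let $N\ge1$, and let $\nu$ be a random signed measure on $M$ with $\mathbb E|\nu|(M)\le2aN$. Suppose $\sum_B\mathbb E\,\nu(B)^2\le a^2N$ for every finite measurable partition of $M$ into sets $B$. Then*
$$\mathbb E\|\nu\|_{\mathrm{BL}}=O\big(aAN^{1-1/k}\log2N\big).$$

*Proof.* If $N^{1/k}<A$, use $\|\nu\|_{\mathrm{BL}}\le|\nu|(M)$. Otherwise let $J\ge0$ be maximal with $A2^J\le N^{1/k}$.

By packing disjoint balls, $M$ has $2^{1-j}$-nets $E_j$ of size at most $(A2^j)^k$, with $E_0$ a single point. Let $\pi_J(x)$ be the point of $E_J$ nearest to $x$. Let $\pi_{j-1}(x)$ be the point of $E_{j-1}$ nearest to $\pi_j(x)$. Telescoping a test function along these maps gives
$$\|\nu\|_{\mathrm{BL}}\le|\nu(M)|+\sum_{j=1}^J2^{2-j}\sum_{p\in E_j}|\nu(\pi_j^{-1}p)|+2^{1-J}|\nu|(M).$$
By Cauchy–Schwarz and $k\ge2$, the $j$th summand has expectation at most
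$$2^{2-j}a\sqrt N(A2^j)^{k/2}\le4aAN^{1-1/k}.$$
The first and last terms contribute at most $a\sqrt N$ and $8aAN^{1-1/k}$. Since $A\ge1$ and $J\le\log_2N$, the claim follows. ∎

### E.3 Putting it Together

We have $W_1(\mu_D,H)\le\frac1n\sum_x\rho(x,V)$. The choice of $\bar H$ gives $W_1(H,\bar H)\le2\|\tilde H-H\|_{\mathrm{BL}}$.

Apply Lemma E.2 twice, with $A=3L$. For the noise take $(a,N)=(\sigma,bm)$, and for the resampling take $(a,N)=(1/m,m)$. As $1\le\sigma m\le2$,
$$\mathbb E\big[W_1(\mu_D,\mu_{S^{(t)}})\mid V\big]\le\frac1n\sum_{x\in D}\rho(x,V)+\tilde O(L\sigma^{1/k}).\tag{5}$$

For (a), condition on $S^{(T-1)}$ and apply (4) to the variations at scale $1$, using Lemma E.1. The version for arbitrary curvature in Section 3.2 follows by also using Lemma E.1 to supply $A$ in Lemma E.2.

For (b), note that $\frac1n\sum_x\rho(x,S)\le W_1(\mu_D,\mu_S)$. By (5), the expected errors satisfy $e_t\le(1-1/\lambda)e_{t-1}+\tilde O(L\sigma^{1/k})$, with $e_0\le2$. Summing the geometric series gives the bound.

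For (c), apply (4) to $S^{(0)}\subseteq V$, using Theorem 3.2. ∎

## F Proofs of Theorems 3.6 and 3.7

### F.1 Steering the Tube

The map $F$ of Example 3.4 induces the product metric $\frac23du^2+2dt^2$. Along a unit-speed geodesic, $u$ follows a great circle at speed $a$ and $t$ changes at a constant rate $b$, where $\frac23a^2+2b^2=1$. The squared acceleration is
$$\tfrac23\big((a^2+b^2)^2+4a^2b^2\big)+\tfrac{16}3b^4=\tfrac32\big(\tfrac23a^2+2b^2\big)^2=\tfrac32.$$

*Proof of Theorem 3.6(a).* Let $x_0,\dots,x_{J-1}\in S^{d-1}$ be distinct. Regard $F$ as a map into $\mathbb R^d$, and fix $u_0\in S^{k-1}$. The group $SO(d)$ is connected and acts transitively on the sphere. So there is a smooth $J$-periodic map $O:\mathbb R\to SO(d)$ with $O(j)F(u_0,0)=x_j$. For a positive integer $N$, define
$$F_N(u,t)=O\big(\tfrac t{2\pi N}\big)F(u,t),\qquad(u,t)\in S^{k-1}\times(\mathbb R/2\pi NJ\mathbb Z).$$
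The domain is closed and connected, and $F_N(u_0,2\pi Nj)=x_j$.

At any $(u,t_0)$, the first and second derivatives of $O(t_0/2\pi N)^{-1}F_N$ differ from those of $F$ by at most $C/N$, with $C$ independent of the point and of $N$. Curvature depends continuously on these derivatives. So for large $N$, $F_N$ is an immersion of curvature strictly below $\kappa$.

By Whitney's theorem, smooth embeddings are $C^2$-dense among smooth maps from a closed $k$-manifold to a manifold of dimension at least $2k+1$ [Hir76, Chapter 2]. Replace $F_N$ by a nearby embedding into $S^{d-1}$. Then return the $J$ displaced points to $x_0,\dots,x_{J-1}$ by a diffeomorphism of the sphere that is $C^2$-close to the identity. Both changes can be made arbitrarily small, so the curvature stays below $\kappa$. ∎

### F.2 From Packings to Error

**Lemma F.1.** *If $M$ contains a finite set $E$ of at least $50\varepsilon n$ points at mutual distance at least $t$, then $\mathcal R(M)\ge t/4$.*

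*Proof.* Split the records into at most $2\varepsilon n$ blocks of sizes $g_i\le\lceil1/\varepsilon\rceil$. Fill block $i$ with copies of an independent uniform point $X_i\in E$. Draw $Y$ from the algorithm's output measure.

If block $i$ were replaced by a fixed point, $Y$ would be independent of $X_i$. It would then satisfy $\|Y-X_i\|<t/2$ with probability at most $1/|E|$. By (2) and $g_i\varepsilon\le2$,
$$\Pr[\rho(Y,D)<t/2]\le e^2\big(2\varepsilon n/|E|+n\delta\big)\le0.06e^2<\tfrac12.$$
The expected Wasserstein error is at least $\mathbb E\rho(Y,D)\ge t/4$. ∎

### F.3 Putting it Together

*Proof of Theorem 3.6(b).* By volume, the unit ball of $\mathbb R^{d-1}$ has a $t$-separated subset of size at least $t^{-(d-1)}$. Lifting it to the upper hemisphere does not decrease distances. Take $t=(50\varepsilon n)^{-1/(d-1)}$, pass a manifold through the lifted points by (a), and apply Lemma F.1. ∎

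*Proof of Theorem 3.6(c).* Use the construction in (a) with $x_0=y=F(u_0,0)$, $x_1=x=(0,1)\in\mathbb C^k\times\mathbb C$ and $O(0)=I$.

The total length of the $Q$ geodesic steps has expectation at most $Q$. With probability at least $0.9$ it is therefore at most $10Q$. For large $N$ the metric dominates $dt^2$, so on this event every generated point has $|t|\le10Q$.

On that range, our embedding can be made arbitrarily close to $F$ by increasing $N$. The last complex coordinate of $F$ has modulus $1/\sqrt3$, so the image of $F$ stays at distance at least $1-1/\sqrt3>1/3$ from $x$. ∎

*Proof of Theorem 3.7.* The upper bound follows from Theorem 3.5(c) and the trivial bound $2$.

For the lower bound, let $j$ be the largest odd integer with $h_j^2\le1/K_0$, where $K_0=3-2\kappa^2$. Since $h_{j+2}^2\le6h_j^2$, we have $h_j^2\ge1/(6K_0)$. By Lemma D.3, $Y_j(S^2)\in\mathcal M(2,\kappa)$.

Consider $u,v\in S^2$ at angle $\theta\le\pi/2$. If $h_j\theta\le2$, then (1) gives $\|Y_j(u)-Y_j(v)\|\ge2h_j\theta/\pi$. Otherwise we use Bernstein's inequality $|P_j(\cos\theta)|\le\sqrt{2/(\pi j\sin\theta)}$ [Sze75, Theorem 7.3.3]. As $h_j\le j$, it gives $P_j(\cos\theta)\le(j\theta)^{-1/2}\le2^{-1/2}$, so the distance is at least $3/4$.

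Lift a packing of the disc of radius $1/\sqrt2$ to $S^2$. This gives at least $50\varepsilon n$ points whose mutual angles lie in $[(100\varepsilon n)^{-1/2},\pi/2]$. Their images are $\Omega(\min\{1,(K_0\varepsilon n)^{-1/2}\})$-separated, and Lemma F.1 applies. ∎

## G Proof of Theorem 4.2

With probability at least $1-\beta/3$, every noise value in the run has magnitude at most $\tau$. Call this the *noise event*. On an admissible instance $n>3m_V\tau$, so on this event some candidate passes the threshold and the noisy total is positive. Hence every selected candidate has a true vote.

We use one further property of GAPE.

**Lemma G.1 ([MTZ26, Lemma F.1]).** *Suppose $R\ge200r$ and every cluster has more than $8n/m+3m_V\tau$ records. Suppose that, in some iteration, every record votes for a candidate within $R/8$ and all noise values have magnitude at most $\tau$. Then every cluster has a selected candidate within $R/8$.*

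### G.1 Contraction on One Sheet

**Lemma G.2.** *Let $0<d_M(x,y)\le1/\kappa$, $\Delta=\|x-y\|$ and $\lambda=64k$. If $\Delta^2/(400\lambda)\le s^2\le\Delta^2/(200\lambda)$, then with probability at least $1/4$ a Gaussian variation $Z$ of $y$ satisfies*
$$\|Z-x\|\le\big(1-\tfrac1{50\lambda}\big)\Delta.$$

*Proof.* Let $\gamma$ be a shortest geodesic from $y$ to $x$. Its tangent turns by at most one radian, so $\langle x-y,\gamma'(0)\rangle\ge\Delta\cos1\ge\Delta/2$. Thus $\langle x-y,\xi\rangle$ is a centered Gaussian with standard deviation at least $\Delta s/(2\sqrt k)$.

We have $\|Z-y\|\le\|\xi\|$, $\|Z-y-\xi\|\le\kappa\|\xi\|^2/2$ and $\kappa\Delta\le1$. Therefore
$$\|Z-x\|^2\le\Delta^2-2\langle x-y,\xi\rangle+2\|\xi\|^2.$$
A centered Gaussian exceeds $0.4$ standard deviations with probability more than $1/3$, and $\Pr[\|\xi\|^2>12s^2]\le1/12$. So with probability at least $1/4$,
$$\|Z-x\|^2\le\Delta^2-\frac{0.4\Delta s}{\sqrt k}+24s^2\le\Big(1-\frac{0.16}\lambda+\frac{0.12}\lambda\Big)\Delta^2.$$
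Taking square roots proves the claim. ∎

### G.2 The Traps

**Lemma G.3.** *Let $k,\kappa$ be as in Theorem 4.2(b). For all small $\eta>0$, some $M\in\mathcal M(k,\kappa)$ contains points $x,y$ at distance $2\eta$ such that, at every scale, a Gaussian variation $Z$ of $y$ satisfies*
$$\Pr[Z\ne y\text{ and }\|Z-x\|\le2\eta]\le2\pi\eta.$$

*Proof.* Assume $\eta\le1/4$.

*Surfaces.* Let $M=G_\eta(S^2)$, $x=G_\eta(u)$ and $y=G_\eta(-u)$. By Lemma D.3 for $j=1,2$, $M$ is an embedded round sphere of radius $h=\sqrt{3-2\eta^2}$. Its squared curvature is $(12-11\eta^2)/h^4$, which tends to $4/3$. With $w=\langle u,v\rangle$,
$$\|G_\eta(v)-x\|^2-4\eta^2=(1+w)\big(3(1-\eta^2)(1-w)-2\eta^2\big).$$
So the event requires $1-w\le\eta^2$. For a variation of $y$ we have $w=-\cos\Theta$, where $\Theta=\|\xi\|/h$. Hence $\Theta$ must lie within $\pi\eta$ of an odd multiple of $\pi$.

*Higher dimensions.* Embed $S^{k-1}\times(\mathbb R/2\pi\mathbb Z)$ by $(v,t)\mapsto(\sqrt{1-\eta^2}F(v,t),\eta v)$. The induced metric is a product, and the curvature tends to $\sqrt{3/2}$. Let $x$ and $y$ be the images of $(u,0)$ and $(-u,\pi)$. With $w=\langle u,v\rangle$, the squared distance from the image of $(v,t)$ to $x$ is
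$$\tfrac43(1-\eta^2)(1-w\cos t+\sin^2t)+2\eta^2(1-w).$$
If $\cos t\le0$, then $1-w\cos t\ge(1+w)/2$, so this exceeds $4\eta^2$ except at $y$. The event therefore requires $\cos t>0$ and $|\sin t|\le2\eta$. Let $\Theta$ be the absolute value of the Gaussian increment in $t$. Again $\Theta$ must lie within $\pi\eta$ of an odd multiple of $\pi$.

*The probability.* The variable $\Theta$ is Rayleigh in the first case and half-normal in the second. At every scale, its density $f$ is unimodal and satisfies $\theta f(\theta)\le1$. So for $|a|\le1$,
$$\sum_{j\ge0}f(\pi+2\pi j+a)\le\sup_{\theta\ge2}f(\theta)+\frac1{2\pi}\le1.$$
Integrating over $|a|\le\pi\eta$ gives the bound. ∎

### G.3 Putting it Together

*Proof of Theorem 4.2(a).* Suppose $x,y\in M$ satisfy $\|x-y\|\le R/4$, and let $\ell=d_M(x,y)$. By Theorem 3.2, $\ell\le\sqrt3\pi<2\pi/\kappa$. If $\ell\ge\pi/\kappa$, then (1) would give $\|x-y\|\ge R_0$, a contradiction. So $\ell<\pi/\kappa$, and (1) gives
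$$\ell\le\tfrac\pi2\|x-y\|\le\tfrac\pi8R_0\le1/\kappa.$$
Lemma G.2 therefore applies to every pair of distinct points within $R/4$.

The remaining induction follows [MTZ26]. Let $e_t=\max_{x\in D}\rho(x,S^{(t)})$. Suppose $e_{t-1}\le R/8+r$, as holds initially. For each record farther than $r$ from $S^{(t-1)}$, one of GAPE's scales lies in the range of Lemma G.2. All draws at that scale fail with probability at most $\beta/(3Tn)$. Barring such a failure, every record satisfies
$$\rho(x,V)\le\max\{r,(1-\tfrac1{50\lambda})e_{t-1}\}\le R/8,$$
where the last step uses $R\ge400\lambda r$.

On the noise event, Lemma G.1 gives each cluster a selected point within $R/8$, which maintains the induction hypothesis. That point has a true voter within $R/8$, and by separation the voter belongs to the same cluster. Hence
$$e_t\le r+\max\{r,(1-\tfrac1{50\lambda})e_{t-1}\}.$$
Iterating gives $e_T\le50\lambda r+e^{-T/(50\lambda)}R\le100\lambda r$. The total failure probability is at most $2\beta/3$. ∎

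*Proof of Theorem 4.2(b).* Apply Lemma G.3 with $\eta=\sqrt r$. Let $D$ consist of $n=\lceil1/\eta\rceil$ copies of $x$, and place every initial point at $y$. The quantities $T$, $m_V$ and $\tau$ are polylogarithmic in $1/\eta$, so the instance is admissible for small $r$.

On the noise event, GAPE selects only candidates with a true vote. The population therefore stays at $y$ until some variation other than $y$ lands within $2\eta$ of $x$. The probability that this happens during the run is at most $2\pi\eta\,Tm_V$, which tends to $0$ with $r$. So for small $r$, with probability at least $1-\beta$, the output consists of copies of $y$, at distance $2\sqrt r$ from the data. ∎
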